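\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\bm{K}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\T}{\bm{T}}
\newcommand{\W}{\bm{W}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\p}{\bm{p}}
\newcommand{\kk}{\bm{k}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\Kbh}{\widehat{\bm{K}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Aggregated Observations Improve Bayes Estimators of Multivariate Hypergeometric Parameters at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the cell counts of a population of size $K$ under squared error loss, when $L$ sampled individuals are fully classified and $L'$ more are classified only into $m$ subgroups. The aggregated sample is known to improve the symmetric multinomial Bayes estimator if $2L+L'\ge K$. We remove both the sample size condition and the restriction on the prior: for every prior with full support, the Bayes estimator based on the first sample is strictly dominated by an admissible Bayes estimator based on both. For multinomial priors, we give closed-form improvements and find the limit, as $K\to\infty$, of the largest risk reduction attainable uniformly in the parameter. Finally, all estimators that ignore the aggregated sample are inadmissible if and only if $m(L+L')>K$.

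\par\vspace{4mm}\noindent
{\it Key words and phrases:} admissibility, aggregated data, Bayes, dominance, multivariate hypergeometric distribution.
\end{abstract}

\section{Introduction}
Category counts in a simple random sample from a finite population follow the multivariate hypergeometric distribution (Johnson, Kotz and Balakrishnan (1997)). Minimax estimation of its parameters goes back to Hodges and Lehmann (1950), Trybula (1958), and Wilczynski (1985). More recently, the value of additional aggregated observations was studied by Hamura (2021) for Poisson data, by Hamura (2022a) for multinomial data, and by Hamura (2022b) for multivariate hypergeometric data.

The last of these is the closest earlier work. There, a population of size $K$ has $m$ subgroups with $n$ categories each. A sample of size $L$ gives cell counts $\X$, and a further sample of size $L'$ gives subgroup counts $\Y$. Theorem 4.1 of Hamura (2022b) states that, for $m\ge2$, $L\le K-2$, and the symmetric multinomial prior, the Bayes estimator based on $(\X,\Y)$ dominates the one based on $\X$ if $2L+L'\ge K$, and that this condition is necessary when $m$ divides $K$. The condition requires sampling more than half of the population. When it fails, the theorem does not say whether another estimator can profit from $\Y$, and we know of no later work that settles this.

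In this paper, we determine when an estimator based on $\X$ can be improved by using $\Y$. For every multinomial prior and all sample sizes, we construct a dominating estimator in closed form (Theorem \ref{thm:gain}). In the symmetric case, it lowers the risk at every parameter value by more than
\[
\frac{m-1}{mn}\,\frac{LL'}{L+L'},
\]
and no estimator can guarantee a larger constant for all $K$. We also obtain the exact condition for Hamura's comparison without the divisibility assumption, within a family of priors some of which need no sample size condition (Theorem \ref{thm:same}). We then show that the Bayes estimator based on $\X$ under an arbitrary prior with full support is strictly dominated by an admissible Bayes estimator (Theorem \ref{thm:every}). Lastly, we characterize the estimators based on $\X$ that remain admissible when $\Y$ is available; they exist exactly when $K\ge m(L+L')$ (Theorem \ref{thm:adm}).

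The tools are classical. We combine Rao--Blackwellization of subgroup counts with the constant-risk argument of Hodges and Lehmann (1950), applied here to a risk difference. The characterization of admissibility uses the stepwise Bayes idea of Hsuan (1979) and Brown (1981).

\section{The Problem}
Throughout, $m\ge2$, $n\ge1$, $L\ge1$, $L'\ge1$, and $K\ge L+L'$ are known integers, and
\[
S=L+L',\qquad N=K-L,\qquad D=K-S,\qquad h=LL'/S.
\]
For an $m\times n$ array $\bm a$, let $a_{i,\cdot}=\sum_{j=1}^n a_{i,j}$ and $\bm a_+=(a_{i,\cdot})_{i=1}^m$. Norms are Euclidean, inequalities between arrays are componentwise, and $\bm e_1,\dots,\bm e_m$ is the standard basis of $\mathbb R^m$. Let $\Theta$ and $\cX$ be the sets of nonnegative integer $m\times n$ arrays with totals $K$ and $L$, and let $\cY$ be the set of nonnegative integer $m$-vectors with total $L'$. For unknown $\K=(K_{i,j})\in\Theta$, we observe $(\X,\Y)\in\cX\times\cY$ with mass function
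\[
P_{\K}(\x,\y)=\frac{\prod_{i,j}\binom{K_{i,j}}{x_{i,j}}}{\binom KL}\,
\frac{\prod_i\binom{K_{i,\cdot}-x_{i,\cdot}}{y_i}}{\binom N{L'}}.
\]
Thus
\begin{equation}\label{eq:supp}
P_{\K}(\x,\y)>0\quad\text{if and only if}\quad \K\ge\x\ \text{ and }\ \K_+\ge\x_++\y,
\end{equation}
and each point of $\cX\times\cY$ is possible under some $\K$. The vector $\T=\X_++\Y$ consists of the subgroup counts in a simple random sample of size $S$.

The risk of an estimator $\de:\cX\times\cY\to\mathbb R^{m\times n}$ is $R(\de,\K)=E_{\K}\|\de(\X,\Y)-\K\|^2$. By convexity, randomized estimators need not be considered. We say that $\de$ dominates $\de^0$ if its risk is nowhere larger and somewhere smaller, and that it strictly dominates $\de^0$ if its risk is smaller everywhere. Admissibility always refers to the class of all estimators based on $(\X,\Y)$. The best uniform improvement on $\de^0$ is
\[
g(\de^0)=\sup_{\de}\min_{\K\in\Theta}\{R(\de^0,\K)-R(\de,\K)\}.
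\]

\section{Bayesian Estimators}
For a prior $\pi$ on $\Theta$, let $r(\de,\pi)=\sum_{\K}\pi(\K)R(\de,\K)$ and $\de^\pi=E_\pi[\K\mid\X,\Y]$. Then
\begin{equation}\label{eq:pyth}
r(\de,\pi)-r(\de^\pi,\pi)=E_\pi\|\de-\de^\pi\|^2.
\end{equation}
If $\pi$ has full support, $\de^\pi$ is the unique Bayes estimator and is therefore admissible.

We first consider two-stage priors. The totals $\K_+$ have an arbitrary distribution. Given $\K_+$, the rows of $\K$ are independent, and row $i$ is multinomial with $K_{i,\cdot}$ trials and fixed positive probabilities $(q_{i,j})_{j=1}^n$. The distributions in part (ii) below are familiar from acceptance sampling (Hald (1960)).

\begin{prp}\label{prp:bayes}
\hfill
\begin{itemize}
\item[\rm(i)] Under a two-stage prior,
\begin{align*}
E[K_{i,j}\mid\X,\Y]&=X_{i,j}+q_{i,j}(E[K_{i,\cdot}\mid\T]-X_{i,\cdot}),\\
E[K_{i,j}\mid\X]&=X_{i,j}+q_{i,j}(E[K_{i,\cdot}\mid\X_+]-X_{i,\cdot}).
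\end{align*}
\item[\rm(ii)] Let $(\bm V,s)$ be $(\X_+,L)$ or $(\T,S)$. Then $E[K_{i,\cdot}\mid\bm V]=K/m+c(V_i-s/m)$, where
\begin{itemize}
\item[\rm(a)] $c=(K+A)/(s+A)$ if $\K_+$ is Dirichlet-multinomial with parameters $A/m,\dots,A/m$;
\item[\rm(b)] $c=1$ if $\K_+$ is symmetric multinomial;
\item[\rm(c)] $c=1-(K-s)/(H-s)$ if $\K_+$ counts $K$ draws without replacement from an urn with $H/m$ balls of each of $m$ colors, where $H\ge K$ and $H>S$.
\end{itemize}
\end{itemize}
\end{prp}

\noindent{\bf Proof.}\ \ Given $\K_+$, put the $K$ subgroup labels in uniformly random order and assign categories independently with probabilities $q_{i,j}$. Take the first $L$ and the next $L'$ individuals as the two samples. This reproduces the joint law of $(\K,\X,\Y)$. Given $(\K_+,\X,\Y)$, each of the $K_{i,\cdot}-X_{i,\cdot}$ members of subgroup $i$ outside the first sample has category $j$ with probability $q_{i,j}$. Moreover, the law of $(\X,\Y)$ given $(\T,\K_+)$ and the law of $\X$ given $(\X_+,\K_+)$ are free of $\K_+$. This proves (i).

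In (ii), the labels are draws from a P\'olya urn, independent draws, and draws without replacement, respectively. Given the first $s$ labels, each of the other $K-s$ equals $i$ with probability $(A/m+V_i)/(A+s)$, $1/m$, and $(H/m-V_i)/(H-s)$, respectively. The formula follows. \hfill$\Box$

\bigskip
The next proposition converts a uniform improvement into a Bayesian one. It is a version of the minimax theorem for finite parameter spaces (Blackwell and Girshick (1954)) and of the approximation by priors with full support due to Arrow, Barankin and Blackwell (1953). We include a proof by exponential weighting, which also constructs the prior. Fix an estimator $\de^0$ and a nonempty set $C\subset\cX$. Let $\Theta_C=\{\K\in\Theta\mid P_{\K}(\X\in C)>0\}$ and, for a prior $\pi$ on $\Theta_C$, let
\[
B_C(\pi)=E_\pi[1(\X\in C)\|\de^0-\de^\pi\|^2].
\]
We write $B$ for $B_{\cX}$.

\begin{prp}\label{prp:dual}
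\hfill
\begin{itemize}
\item[\rm(i)] The function $B_C$ attains its minimum $\eta$. For each $\varepsilon>0$, there is a prior $\pi$ with support $\Theta_C$ such that the estimator $\de$ equal to $\de^\pi$ on $C\times\cY$ and to $\de^0$ elsewhere satisfies $R(\de^0,\K)-R(\de,\K)\ge\eta-\varepsilon$ for all $\K\in\Theta_C$.
\item[\rm(ii)] We have $g(\de^0)=\min_\pi B(\pi)$. The supremum defining $g(\de^0)$ is unchanged if it is restricted to Bayes estimators under priors with full support.
\end{itemize}
\end{prp}

\noindent{\bf Proof.}\ \ Let $\mathcal D$ be the finite-dimensional affine space of estimators that agree with $\de^0$ outside $C\times\cY$, and let $\Delta(\de,\K)=R(\de,\K)-R(\de^0,\K)$. By (\ref{eq:pyth}),
\[
B_C(\pi)=\max_{\de\in\mathcal D}\Big\{-\sum_{\K\in\Theta_C}\pi(\K)\Delta(\de,\K)\Big\}.
\]
So $B_C$ is lower semicontinuous on a compact simplex and has a minimum. For $\lambda>0$, consider the smooth convex function
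\begin{equation}\label{eq:F}
F(\de)=\sum_{\K\in\Theta_C}\exp\{\lambda\Delta(\de,\K)\},\qquad\de\in\mathcal D.
\end{equation}
Each point of $C\times\cY$ is possible under some $\K\in\Theta_C$. Hence $F$ tends to infinity at infinity and has a minimizer $\de^*$. Put $\pi(\K)=\exp\{\lambda\Delta(\de^*,\K)\}/F(\de^*)$. Since $\nabla F(\de^*)=0$, the convex function $\sum_{\K}\pi(\K)\Delta(\cdot,\K)$ on $\mathcal D$ is stationary, and thus minimal, at $\de^*$. Therefore $\de^*=\de^\pi$ on $C\times\cY$, and for every $\K\in\Theta_C$,
\[
\lambda\Delta(\de^*,\K)\le\log F(\de^*)=-\lambda B_C(\pi)-\sum_{\K'\in\Theta_C}\pi(\K')\log\pi(\K')\le-\lambda\eta+\log|\Theta|.
\]
Taking $\lambda=(\log|\Theta|)/\varepsilon$ proves (i). A minimum over $\K$ is at most a $\pi$-average, so (\ref{eq:pyth}) gives $g(\de^0)\le B(\pi)$ for all $\pi$. Together with (i) for $C=\cX$, this proves (ii). \hfill$\Box$

\section{Dominance}
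Let $\p=(p_{i,j})$ be any array of positive probabilities with total $1$, and put $q_{i,j}=p_{i,j}/p_{i,\cdot}$. Under the multinomial prior with probabilities $\p$, the Bayes estimator based on $\X$ is
\[
\Kbh(\X)=\X+N\p
\]
(Hamura (2022b, Proposition 3.1)). We compare it with the estimators $\de^{(c)}$ given by
\[
\delta^{(c)}_{i,j}=X_{i,j}+Np_{i,j}+\frac{c(T_i-Sp_{i,\cdot})-(X_{i,\cdot}-Lp_{i,\cdot})}{n}.
\]
In the symmetric case $p_{i,j}=1/(mn)$, Hamura's estimator $\Kbh(\X,\Y)$ is $\de^{(1)}$. Let $u$ be the root in $(0,1]$ of
\begin{equation}\label{eq:u}
(K-1)u(2N-u)=LN-(L+u)^2D/S,
\end{equation}
which is shown below to exist and to be unique. Define
\begin{gather*}
c_0=\frac{L+u}S,\qquad c_1=\min\Big\{1,\sqrt{\frac{LN}{SD}}\Big\}\quad(c_1=1\text{ if }D=0),\\
\beta=\frac1n\min_{1\le i\le m}\|\bm e_i-\p_+\|^2,\qquad \tau=\sum_{i=1}^m p_{i,\cdot}(1-p_{i,\cdot})\sum_{j=1}^n q_{i,j}^2.
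\end{gather*}
Both $\beta$ and $\tau$ are positive, and both equal $(m-1)/(mn)$ in the symmetric case.

\begin{thm}\label{thm:gain}
\hfill
\begin{itemize}
\item[\rm(i)] For all $K$, $L$, $L'$, and $\p$, the estimator $\de^{(c)}$ dominates $\Kbh(\X)$ for every $c$ in the nonempty interval $[L/S,c_1]$. Moreover,
\begin{equation}\label{eq:gain}
R(\Kbh(\X),\K)-R(\de,\K)>\beta h\quad\text{for all }\K\in\Theta
\end{equation}
holds for $\de=\de^{(c_0)}$, and also for the admissible Bayes estimator $\de=\de^\pi$ under some prior $\pi$ with full support.
\item[\rm(ii)] In the symmetric case,
\[
\frac{m-1}{mn}\,h<g(\Kbh(\X))\le\frac{m-1}{mn}\,h\Big(1+\frac{m^2+1}{K-L'}\Big).
\]
\item[\rm(iii)] For any fixed $m$, $n$, $L$, $L'$, and $\p$, we have $\lim_{K\to\infty}g(\Kbh(\X))=\tau h$.
\end{itemize}
\end{thm}

Since $LN-SD=L'(2L+L'-K)$, we have $c_1=1$ exactly when $2L+L'\ge K$. So, in the symmetric case, $\de^{(c_1)}$ is Hamura's estimator whenever that condition holds, and it continues to dominate when the condition fails. If $m$ divides $K$, the smallest risk reduction achieved by Hamura's estimator is $\tau L'(2L+L'-K)/(K-1)$, which tends to $-\tau L'$ as $K\to\infty$. That of $\de^{(c_0)}$ always exceeds $\tau h$, and by (ii) it is optimal among all estimators up to the factor $1+(m^2+1)/(K-L')$.

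The risk calculations rest on the following identity.

\begin{lem}\label{lem:risk}
Suppose that $\de^0_+=K\p_++b(\X_+-L\p_+)$ and $\de_+=K\p_++c(\T-S\p_+)$ for constants $b$ and $c$, and that $\delta_{i,j}-\delta^0_{i,j}$ does not depend on $j$. Then, with $\bth=\K_+/K$,
\[
n\{R(\de^0,\K)-R(\de,\K)\}=G_0(1-\|\bth\|^2)+G_1\|\bth-\p_+\|^2,
\]
where $G_0=(b^2LN-c^2SD)/(K-1)$ and $G_1=(K-bL)^2-(K-cS)^2$.
\end{lem}

\noindent{\bf Proof.}\ \ Split each row of $\de^0-\K$ and of $\de-\K$ into a constant vector and a vector with sum zero. The latter parts coincide, so
\[
n(\|\de^0-\K\|^2-\|\de-\K\|^2)=\|\de^0_+-\K_+\|^2-\|\de_+-\K_+\|^2.
\]
The hypergeometric variable $T_i$ has mean $S\theta_i$ and variance $SD\theta_i(1-\theta_i)/(K-1)$. Hence
\[
E_{\K}\|\de_+-\K_+\|^2=\frac{c^2SD}{K-1}(1-\|\bth\|^2)+(K-cS)^2\|\bth-\p_+\|^2.
\]
The same formula holds for $\de^0$ with $(b,L,N)$ in place of $(c,S,D)$. \hfill$\Box$

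\bigskip
\noindent{\bf Proof of Theorem \ref{thm:gain}.}\ \ For (i), apply Lemma \ref{lem:risk} to $\de^0=\Kbh(\X)$ and $\de=\de^{(c)}$, so that $b=1$. Since $N>D$ and $L<S$, we have $c_1>L/S$. For $c\in[L/S,c_1]$, both $G_0$ and $G_1$ are nonnegative. Also, $G_1>0$ if $c>L/S$, and $G_0=Kh/(K-1)>0$ if $c=L/S$. Each of $1-\|\bth\|^2$ and $\|\bth-\p_+\|^2$ is nonnegative and is positive for some $\K$, which proves dominance.

On $[0,1]$, the left side of (\ref{eq:u}) is strictly increasing and the right side is nonincreasing. At $u=0$ they equal $0$ and $Kh$. At $u=1$ the left side is $(K-1)(2N-1)\ge LN$, with strict inequality if $N\ge2$. So there is a unique root $u\in(0,1]$, and $u<1$ if $D\ge1$. For $c=c_0$, equation (\ref{eq:u}) says that $G_0=G_1=G$, where $G=u(2N-u)$. It can be rewritten as
\[
(K-1)G=Kh-u(2L+u)D/S.
\]
Since $0\le(2L+u)D/S\le2D<2N-u$, we obtain
\begin{equation}\label{eq:G}
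h<G\le Kh/(K-1).
\end{equation}
By Lemma \ref{lem:risk},
\begin{equation}\label{eq:const}
R(\Kbh(\X),\K)-R(\de^{(c_0)},\K)=\frac Gn(1-2\bth^\top\p_++\|\p_+\|^2)=\frac Gn\sum_{i=1}^m\theta_i\|\bm e_i-\p_+\|^2\ge\beta G.
\end{equation}
This gives (\ref{eq:gain}) for $\de^{(c_0)}$ and shows that $g(\Kbh(\X))>\beta h$. Proposition \ref{prp:dual}(ii) then supplies the Bayes estimator.

\medskip
For (ii), only the upper bound remains. We look for a prior whose Bayes estimator is close to $\de^{(c_0)}$. Put $H_0=S+D/(1-c_0)$ if $D\ge1$, in which case $c_0<1$, and put $H_0=K$ if $D=0$. In both cases, $H_0\ge K$ and $D=(1-c_0)(H_0-S)$. Choose $w\in(0,m]$ so that $H=H_0+w$ is a multiple of $m$. Let $\pi$ be the two-stage prior of Proposition \ref{prp:bayes}(ii)(c) with $q_{i,j}=1/n$. Then $\de^\pi=\de^{(c)}$ almost surely, where
\[
c=1-\frac D{H-S},\qquad c-c_0=\frac{(1-c_0)w}{H-S}.
\]
Marginally, $\T$ counts $S$ draws without replacement from the urn, so
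\[
E_\pi\|\T-S\p_+\|^2=\Big(1-\frac1m\Big)\frac{S(H-S)}{H-1}.
\]
In the symmetric case, the risk difference (\ref{eq:const}) is the constant $\tau G$. Hence Proposition \ref{prp:dual}(ii) and (\ref{eq:pyth}) give
\[
g(\Kbh(\X))\le B(\pi)=\tau G+E_\pi\|\de^{(c_0)}-\de^{(c)}\|^2
=\tau G+\tau\frac{(1-c_0)^2Sw^2}{(H-S)(H-1)}.
\]
Now $0\le1-c_0\le L'/S$, $H-1\ge L'$, and $w^2/(H-S)\le w^2/(D+w)\le m^2/(D+m)$. The last fraction in the display is therefore at most
\[
\frac{L'm^2}{S(D+m)}=\frac{hm^2}{L(D+m)}\le\frac{hm^2}{K-L'}.
\]
Combining this with (\ref{eq:G}) and $K-1\ge K-L'$ proves (ii).

\medskip
For (iii), let $Q_{\bvt}$ be the law of $(\X,\Y)$ when all $S$ individuals are drawn independently with cell probabilities $\bvt$. Sampling with replacement repeats an individual with probability at most $S^2/K$. So $P_{\K}$ and $Q_{\K/K}$ are within $S^2/K$ in total variation.

To obtain the lower bound, we slightly inflate the difference estimator of two-phase sampling. Put $\bvt=\K/K$, $\varepsilon=K^{-1/2}$, and
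\[
W_{i,j}=X_{i,j}+q_{i,j}(LT_i/S-X_{i,\cdot}),\qquad \de=K\p+(1+\varepsilon)(\W-L\p).
\]
Both $\X$ and $\W$ have mean $L\bvt$ and are bounded independently of $K$. Therefore
\begin{align*}
R(\Kbh(\X),\K)-R(\de,\K)
&=E_{\K}\|\X-L\bvt\|^2-(1+\varepsilon)^2E_{\K}\|\W-L\bvt\|^2\\
&\quad+\{N^2-(N-\varepsilon L)^2\}\|\bvt-\p\|^2\\
&=\varphi(\bvt)+\varepsilon L(2N-\varepsilon L)\|\bvt-\p\|^2+O(K^{-1/2})
\end{align*}
uniformly in $\K$, where the polynomial $\varphi(\bvt)$ is the mean of $\|\X-L\bvt\|^2-\|\W-L\bvt\|^2$ under $Q_{\bvt}$. The coefficient of $\|\bvt-\p\|^2$ tends to infinity, and $\varphi$ is bounded and continuous on the simplex. Hence $\liminf_{K\to\infty}g(\Kbh(\X))\ge\varphi(\p)$. With $\xi_{i,j}=X_{i,j}-q_{i,j}X_{i,\cdot}$, we have
\[
X_{i,j}-Lp_{i,j}=\xi_{i,j}+q_{i,j}(X_{i,\cdot}-Lp_{i,\cdot}),\qquad
W_{i,j}-Lp_{i,j}=\xi_{i,j}+q_{i,j}\frac LS(T_i-Sp_{i,\cdot}).
\]
Under $Q_{\p}$, the variable $\xi_{i,j}$ has conditional mean zero given $(\X_+,\Y)$. Thus $\varphi(\p)=\tau(L-L^2/S)=\tau h$.

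To obtain the upper bound, let $k_i=\lfloor Kp_{i,\cdot}L'/S\rfloor$ and $J=K-\sum_ik_i=KL/S+O(1)$. Let $\pi$ be the two-stage prior with probabilities $q_{i,j}$ under which $\K_+-\kk$ is multinomial with $J$ trials and probability vector $(K\p_+-\kk)/J$. This vector tends to $\p_+$. So $\Z=\K_+-K\p_+$ satisfies
\[
E_\pi\Z=\bm0,\qquad \frac1KE_\pi[\Z\Z^\top]\to\frac LS\bm\Sigma,\qquad E_\pi\|\Z\|^3=O(K^{3/2}),
\]
where $\bm\Sigma={\rm diag}(\p_+)-\p_+\p_+^\top$. For each possible value $\bm t$ of $\T$, put $f_{\bm t}(\bth)=S!\prod_i(\theta_i^{t_i}/t_i!)$. By the total variation bound and Taylor's theorem,
\[
P(\T=\bm t\mid\K_+)=f_{\bm t}(\p_+)+\nabla f_{\bm t}(\p_+)^\top\Z/K+O(\|\Z\|^2/K^2+1/K).
\]
Taking the expectation of this expression and of its product with $\Z$ gives
\[
E_\pi[\Z\mid\T=\bm t]\to\frac LS\bm\Sigma\,\nabla\log f_{\bm t}(\p_+)=\frac LS(\bm t-S\p_+).
\]
By Proposition \ref{prp:bayes}(i), at every sample point,
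\[
\delta^\pi_{i,j}-\widehat K_{i,j}(\X)=q_{i,j}(E_\pi[Z_i\mid\T]-X_{i,\cdot}+Lp_{i,\cdot})\to q_{i,j}\frac{LY_i-L'X_{i,\cdot}}S.
\]
The marginal law of $(\X_+,\Y)$, on a fixed finite set, converges to its law under $Q_{\p}$. Under that law, $(LY_i-L'X_{i,\cdot})/S$ has mean zero and variance $hp_{i,\cdot}(1-p_{i,\cdot})$. Thus $g(\Kbh(\X))\le B(\pi)\to\tau h$. \hfill$\Box$

\bigskip
The Bayes improvement in Theorem \ref{thm:gain} may use a prior different from the original one. We next require both estimators to use the same prior. For $0<A<\infty$, take the two-stage prior of Proposition \ref{prp:bayes}(ii)(a) with $q_{i,j}=1/n$. For $A=\infty$, take the symmetric multinomial prior. Denote the two posterior means by $\Kbh^A(\X,\Y)$ and $\Kbh^A(\X)$. Let $\rho\in\{0,\dots,m-1\}$ be the remainder of $K$ on division by $m$, and put $\kappa=\rho(m-\rho)/(m-1)$. Note that $0\le\kappa<K$.

\begin{thm}\label{thm:same}
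\hfill
\begin{itemize}
\item[\rm(i)] $\Kbh^\infty(\X,\Y)$ dominates $\Kbh^\infty(\X)$ if and only if
\[
2L+L'\ge K-\frac{\kappa(K-1)}{K-\kappa}.
\]
\item[\rm(ii)] For $A<\infty$, $\Kbh^A(\X,\Y)$ dominates $\Kbh^A(\X)$ if and only if
\[
A^2(K-2L-L')\le LS(K+2A)+\frac{\kappa(K-1)A^2\{N(S+A)+D(L+A)\}}{(K^2-\kappa)(K+A)}.
\]
In particular, dominance holds for every $K\ge S$ if and only if $A^2\le L(L+L')$.
\end{itemize}
\end{thm}

Part (i) completes Theorem 4.1 of Hamura (2022b). For example, if $m=2$ and $K$ is odd, the exact condition is $2L+L'\ge K-1$. By part (ii), any fixed $A\le\sqrt2$ gives dominance for all $K$, $L$, and $L'$.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:same}.}\ \ By Proposition \ref{prp:bayes}, Lemma \ref{lem:risk} applies with $p_{i,\cdot}=1/m$, $b=(K+A)/(L+A)$, and $c=(K+A)/(S+A)$, where $b=c=1$ if $A=\infty$. With $z=\|\bth-\p_+\|^2/(1-1/m)$, the risk reduction is
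\[
\frac{m-1}{mn}\{(1-z)G_0+zG_1\}.
\]
The largest value of $z$ is $1$. The smallest is attained when the subgroup totals differ by at most one. Then $\sum_i(K_{i,\cdot}-K/m)^2=\rho(m-\rho)/m$, so $z=\kappa/K^2$. Thus, provided that $G_1>0$, dominance is equivalent to
\begin{equation}\label{eq:end}
(K^2-\kappa)G_0+\kappa G_1\ge0.
\end{equation}
Put $v=K-2L-L'$. If $A=\infty$, then $G_0=-L'v/(K-1)$ and $G_1=L'(N+D)=L'(K+v)>0$. So (\ref{eq:end}) reduces to $v(K-\kappa)\le\kappa(K-1)$, which is (i). If $A<\infty$, the identities $NS-DL=KL'$ and $LN-SD=-L'v$ give
\begin{align*}
G_0&=\frac{L'(K+A)^2\{LS(K+2A)-A^2v\}}{(K-1)(L+A)^2(S+A)^2},\\
G_1&=\frac{L'A^2(K+A)\{N(S+A)+D(L+A)\}}{(L+A)^2(S+A)^2}>0.
\end{align*}
Then (\ref{eq:end}) is the inequality in (ii). It holds whenever $A^2\le LS$. If $A^2>LS$, it fails for all large multiples $K$ of $m$. \hfill$\Box$

\section{Admissibility}
We now let $\de^0=\de^0(\X)$ be an arbitrary estimator that ignores $\Y$. We say that a prior \emph{fixes the totals} if $\K_+$ is constant on its support. Under such a prior, the conditional law of $\Y$ given $(\X,\K)$ is free of $\K$, and so
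\begin{equation}\label{eq:anc}
E_\pi[\K\mid\X,\Y]=E_\pi[\K\mid\X].
\end{equation}
These priors are the only obstacle to strict improvement.

\begin{thm}\label{thm:every}
Exactly one of the following holds.
\begin{itemize}
\item[\rm(a)] For some prior $\pi$ that fixes the totals, $\de^0(\X)=E_\pi[\K\mid\X]$ almost surely under $\pi$.
\item[\rm(b)] For some prior $\pi$ with full support, the admissible Bayes estimator $\de^\pi$ strictly dominates $\de^0$.
\end{itemize}
If $\de^0(\X)=E_\nu[\K\mid\X]$ for a prior $\nu$ with full support, then {\rm(b)} holds.
\end{thm}

The last assertion holds even if $L'=1$ and $K$ is arbitrarily large. It covers, for example, the uniform prior on $\Theta$ and all Dirichlet-multinomial priors. The proof uses a converse of (\ref{eq:anc}).

\begin{lem}\label{lem:key}
Let $\pi$ be a prior with $P_\pi(\X=\x)>0$. Suppose that $\de^\pi(\x,\Y)$ equals a constant $\bm d$ almost surely given $\X=\x$. Then $P_\pi(\K_+=\bm d_+\mid\X=\x)=1$.
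\end{lem}

\noindent{\bf Proof.}\ \ The statistic $\bm U=\X_++(N/L')\Y$ satisfies $E[\bm U\mid\K,\X]=\K_+$. Consider
\[
E_\pi[(\K_+-\bm d_+)^\top(\bm U-\bm d_+)\mid\X=\x].
\]
Conditioning on $\Y$ shows that this is zero. Conditioning on $\K$ shows that it equals $E_\pi[\|\K_+-\bm d_+\|^2\mid\X=\x]$. \hfill$\Box$

\begin{lem}\label{lem:fix}
Suppose that $B_C(\pi)=0$ for a prior $\pi$ on $\Theta_C$. Then there is a prior $\pi'$ on $\Theta_C$ that fixes the totals and satisfies $\de^0(\x)=E_{\pi'}[\K\mid\X=\x]$ for all $\x\in C$ with $P_{\pi'}(\X=\x)>0$.
\end{lem}

\noindent{\bf Proof.}\ \ Choose $\kk$ with $\pi(\K_+=\kk)>0$, and let $\pi'=\pi(\cdot\mid\K_+=\kk)$. Let $\x\in C$ with $P_{\pi'}(\X=\x)>0$. Since $B_C(\pi)=0$, the posterior under $\pi$ given $\X=\x$ has mean $\de^0(\x)$, and by Lemma \ref{lem:key} it is concentrated on a single value of $\K_+$. That value must be $\kk$. Hence the posteriors under $\pi$ and $\pi'$ given $\X=\x$ coincide. \hfill$\Box$

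\bigskip
\noindent{\bf Proof of Theorem \ref{thm:every}.}\ \ By (\ref{eq:anc}) and Lemma \ref{lem:fix} with $C=\cX$, statement (a) is equivalent to $\min_\pi B(\pi)=0$. By Proposition \ref{prp:dual}(ii), statement (b) is equivalent to $\min_\pi B(\pi)>0$. So exactly one of them holds.

Now let $\de^0=E_\nu[\K\mid\X]$, where $\nu$ has full support. Since $N\ge1$, we have $\delta^0_{i,j}(\x)>x_{i,j}$ for all $\x$, $i$, and $j$. Suppose that (a) holds for a prior $\pi$ with totals $\kk$, and let $\cX_\pi=\{\x\mid P_\pi(\X=\x)>0\}$. For $\x\in\cX_\pi$ and any cell $(i,j)$, some $\K$ in the support of $\pi$ must then satisfy $\K\ge\x$ and $K_{i,j}\ge x_{i,j}+1$. Thus moving one unit of $\x$ from any nonempty cell to $(i,j)$ gives another point of $\cX_\pi$. Such moves connect all of $\cX$. Therefore $\cX_\pi=\cX$, and $E_\nu[\K_+\mid\X]=\de^0_+(\X)=\kk$ identically. Since $E[K\X_+/L\mid\K]=\K_+$, it follows that
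\[
E_\nu\|\K_+-\kk\|^2=E_\nu[(\K_+-\kk)^\top(K\X_+/L-\kk)]=0.
\]
This is impossible because $\nu$ has full support and $m\ge2$. Hence (b) holds. \hfill$\Box$

\bigskip
Our last result decides when no improvement, strict or not, is possible.

\begin{thm}\label{thm:adm}
\hfill
\begin{itemize}
\item[\rm(i)] The estimator $\de^0(\X)$ is admissible if and only if both of the following hold.
\begin{itemize}
\item[\rm(a)] $\delta^0_{i,\cdot}(\x)\ge x_{i,\cdot}+L'$ for all $\x\in\cX$ and all $i$.
\item[\rm(b)] There are priors $\pi_1,\dots,\pi_M$, each fixing the totals, such that every $\x\in\cX$ has $P_{\pi_l}(\X=\x)>0$ for some $l$, and $\de^0(\x)=E_{\pi_l}[\K\mid\X=\x]$ for the smallest such $l$.
\end{itemize}
\item[\rm(ii)] Every estimator based on $\X$ alone is inadmissible if and only if $m(L+L')>K$.
\end{itemize}
\end{thm}

The condition $2L+L'\ge K$ implies $m(L+L')>K$. Thus, under a weaker assumption than that of Hamura (2022b), every estimator that ignores $\Y$ can be improved. For any sample sizes, (i) shows that such an estimator is inadmissible if even one of its estimated subgroup totals is not an integer. The unbiased estimator $K\X/L$ is also always inadmissible, since it violates (a).

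\bigskip
\noindent{\bf Proof of Theorem \ref{thm:adm}.}\ \ Suppose that $\de^0$ is admissible. For every $(\x,\y)$, the point $\de^0(\x)$ lies in the convex hull of $\{\K\mid P_{\K}(\x,\y)>0\}$. Otherwise, projecting onto this hull at the single sample point $(\x,\y)$ would give a dominating estimator. Taking $\y=L'\bm e_i$ in (\ref{eq:supp}) yields (a).

We construct the priors in (b) recursively. Let $C$ be the set of $\x$ having probability zero under all the priors chosen so far, with $C=\cX$ at the start. Suppose that $C$ is nonempty. If $\min_\pi B_C(\pi)>0$, Proposition \ref{prp:dual}(i) gives an estimator with smaller risk on $\Theta_C$ and the same risk outside $\Theta_C$, contradicting admissibility. So the minimum is zero, and we take the prior $\pi'$ of Lemma \ref{lem:fix} as the next one. It is supported in $\Theta_C$, so it gives positive probability to some $\x\in C$. The set $C$ therefore shrinks at each step, and the construction ends with (b).

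Conversely, suppose that (a) and (b) hold, and let $R(\de,\K)\le R(\de^0,\K)$ for all $\K$. Let $\cX_l$ be the set of $\x$ for which the smallest index in (b) is $l$. We show by induction on $l$ that $\de=\de^0$ on $\cX_l\times\cY$. Assume this for all smaller indices. Under $\pi_l$, we have $\X\in\cX_1\cup\dots\cup\cX_l$ almost surely. Hence (\ref{eq:pyth}) and (\ref{eq:anc}) give
\[
0\ge r(\de,\pi_l)-r(\de^0,\pi_l)=E_{\pi_l}[1(\X\in\cX_l)\|\de-\de^0\|^2].
\]
For $\x\in\cX_l$, the totals fixed by $\pi_l$ are $\de^0_+(\x)$. By (a) and (\ref{eq:supp}), every point of $\cX_l\times\cY$ then has positive probability under $\pi_l$. So $\de=\de^0$ on that set, and (i) is proved.

For (ii), suppose first that some $\de^0(\X)$ is admissible, and let $\kk$ be the totals fixed by $\pi_1$. For each $i$, some $\x$ with $x_{i,\cdot}=\min(k_i,L)$ has positive probability under $\pi_1$. By (a) and (b), $k_i=\delta^0_{i,\cdot}(\x)\ge\min(k_i,L)+L'$. This forces $k_i\ge S$, and so $K\ge mS$. Conversely, if $K\ge mS$, choose integers $k_i\ge S$ with sum $K$. Under the two-stage prior with $\K_+=\kk$ and $q_{i,j}=1/n$, every $\x$ has positive probability, and the posterior mean of $K_{i,j}$ is $X_{i,j}+(k_i-X_{i,\cdot})/n$. This estimator satisfies (a) and (b) with $M=1$, so it is admissible. \hfill$\Box$

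\section{Discussion}
The condition $2L+L'\ge K$ comes from comparing one particular pair of estimators. Aggregated observations yield an improvement at all sample sizes once the weight on the pooled subgroup counts, or the prior, may be changed.

Two of the other designs proposed by Hamura (2022b, Section 5) can be treated in the same way. If the aggregated sample is drawn first and the fully classified sample is drawn from the remainder, the joint law of $(\X,\Y)$ is unchanged, so all our results apply. If the two samples are drawn independently from the whole population, still with $L+L'\le K$, then Lemma \ref{lem:key} holds with $\bm U=K\Y/L'$, and Theorem \ref{thm:every} follows by the same proof.

Some questions remain. The estimators $\de^{(c)}$ are explicit but need not be admissible, whereas the admissible improvements in Theorems \ref{thm:gain} and \ref{thm:every} are obtained by minimizing (\ref{eq:F}). A closed-form prior achieving (\ref{eq:gain}) would be useful. We have also not compared the two posterior means under a common Dirichlet-multinomial prior on all $mn$ cells, for which the estimator based on $(\X,\Y)$ is nonlinear.

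\end{document}
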